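\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cX}{\mathcal{X}}

\title{A Short Proof for Non-Convex Federated Optimization\\ under Cost-Aware Client Selection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Jiang, Rodomanov and Stich showed that their method I-CGM-RG-SAGA finds an approximate stationary point of a non-convex federated problem with only two full synchronizations, at a communication cost governed by the similarity of the clients. We give a short, self-contained proof of this theorem for the same algorithm, assumptions and parameters. It rests on two lemmas. The first views the local subproblem, raised by a constant, as a majorant of the objective, which handles the outer iteration and the local solver together. The second bounds the error of the gradient estimator in a norm over the whole trajectory. One substitution combines them. We recover all the stated bounds and reduce the constant in the iteration count from $256$ to $19$.
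\end{abstract}

\section{Introduction}

\textbf{Motivation.}
In federated learning, reaching a prescribed group of clients may cost much more than reaching a random group. Jiang, Rodomanov and Stich~\cite{jrs} model this by charging $C_A$ for the first kind of round and $C_R\le C_A$ for the second. Their method I-CGM-RG-SAGA combines an inexact composite gradient method, a randomly stopped local solver, and a recursive gradient estimator built on SAGA. Their main result~\cite[Theorem~6.1]{jrs} bounds its communication and local complexities. In the notation of Section~\ref{sec:problem}, and up to rounding of the iteration count, the bounds have orders
\[
C_An_m+C_R\frac{(\Delta_1+\sqrt{n_m}\delta_m)F^0}{\varepsilon^2}
\qquad\text{and}\qquad
n_m+\frac{(L_1+\Delta_1+\sqrt{n_m}\delta_m)F^0}{\varepsilon^2}.
\]

The original proof, which is the only one we know, has several layers. A general convergence theorem imposes one condition on the accuracy of the subproblems and another on the estimator. The first is verified by a separate analysis of the local solver. The second needs a variance bound for SAGA, obtained from a recurrence with an optimized free parameter, which is then fed into another recurrence. We show that much of this can be dropped.

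\paragraph{Contributions.}
\begin{itemize}
\item We analyze an outer iteration and its local steps with one identity. The progress of the iteration is a sum of two non-negative terms, and each controls one part of the new gradient. No accuracy condition on the subproblem is needed. (Section~\ref{sec:icgm})
\item We bound the estimator error by the triangle inequality and one energy inequality for the stored gradients. We neither track the mean of the SAGA table nor optimize an auxiliary parameter. (Section~\ref{sec:rg})
\item We deduce Theorem~6.1 of~\cite{jrs} in full, with a smaller constant. This also repairs a numerical slip in the original proof. (Section~\ref{sec:complexity})
\end{itemize}
Table~\ref{tab:compare} compares the two proofs. Appendix~\ref{app:related} discusses earlier work and credits the ideas we use, in particular Mairal's majorization argument~\cite{mairal}.

\begin{table}[ht]
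\centering\small
\caption{Ingredients of the two proofs. Both also use the standard facts in Appendix~\ref{app:prelim}.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
\textbf{Task} & \textbf{Proof in~\cite{jrs}} & \textbf{This paper}\\
\midrule
Outer iteration and local solver & Thm.~3.1, Cor.~3.2, Lemmas 3.4, B.3, C.1, C.2 & Lemma~\ref{lem:step}\\
Estimator error & Cor.~5.3, Lemmas 4.1, 5.2, B.4, B.5, C.5 & Lemma~\ref{lem:error}\\
Combining the bounds & inequalities in three free constants & one substitution\\
Constant in the iteration count & $256$ & $19$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}
\label{sec:problem}

The setting is that of~\cite{jrs}. There are $n\ge2$ clients, and client $i$ holds a differentiable function $f_i\colon\R^d\to\R$. The objective
\[
f(x):=\frac1n\sum_{i=1}^n f_i(x)
\]
has a finite infimum $f^\star$. Starting from $x^0$, we seek a random point $\bar x$ with $\E\|\nabla f(\bar x)\|^2\le\varepsilon^2$.

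\textbf{Notation.}
We write $[n]:=\{1,\dots,n\}$, $h_i:=f-f_i$ and $F^0:=f(x^0)-f^\star$. We assume $F^0>0$, since otherwise $x^0$ is a minimizer. A function is $L$-smooth if its gradient is $L$-Lipschitz in the Euclidean norm. For a fixed $m\in[n]$, put
\[
n_m:=\frac nm,\qquad \kappa:=\frac{n-m}{m(n-1)}\le1.
\]
A \emph{table} is a family $a=(a_i)_{i\in[n]}$ of vectors in $\R^d$. For a table $a$ and an $m$-element set $S\subseteq[n]$, let
\[
\bar a:=\frac1n\sum_{i=1}^n a_i,\qquad
a_S:=\frac1m\sum_{i\in S}a_i,\qquad
\|a\|_n^2:=\frac1n\sum_{i=1}^n\|a_i\|^2 .
\]
Likewise, $f_S:=\frac1m\sum_{i\in S}f_i$.

\subsection{Communication and Local Complexities}

In each round, the server contacts either $m$ clients of its choice at cost $C_A$, or a uniformly random set of $m$ clients at cost $C_R$, or the delegate client $1$ at cost $1$. Here $1\le C_R\le C_A$. A contacted client may query a first-order oracle for its own function. The \emph{communication complexity} is the expected total cost. The \emph{local complexity} is the expected sum, over rounds, of the largest number of queries made by one client in that round.

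\subsection{Problem Class}

The following assumptions hold throughout, with constants $\Delta_1,\delta,L_1>0$.

\begin{assumption}\label{as:Delta}
The function $h_1$ is $\Delta_1$-smooth.
\end{assumption}

\begin{assumption}\label{as:delta}
For all $x,y\in\R^d$, we have $\frac1n\sum_{i=1}^n\|\nabla h_i(x)-\nabla h_i(y)\|^2\le\delta^2\|x-y\|^2$.
\end{assumption}

\begin{assumption}\label{as:L}
The function $f_1$ is $L_1$-smooth.
\end{assumption}

As in~\cite{jrs}, we set $\delta_m:=\sqrt\kappa\,\delta$.

\section{Inexact Composite Gradient Method}
\label{sec:icgm}

At iteration $t\ge0$, the method has a point $x^t$ and an estimate $g^t$ of $\nabla f(x^t)$, whose error we denote by $e^t:=g^t-\nabla f(x^t)$. The subproblem is to minimize
\[
F_t(y):=f_1(y)+h_1(x^t)+\langle g^t-\nabla f_1(x^t),y-x^t\rangle+\frac\lambda2\|y-x^t\|^2 .
\]
The delegate draws $K_t$ with $\mathbb P(K_t=k)=p(1-p)^{k-1}$ for $k\ge1$, and computes
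\begin{equation}
\boxed{\;y_0=x^t,\qquad y_{k+1}=y_k-\frac{\nabla F_t(y_k)}{L_1+\lambda},\qquad x^{t+1}=y_{K_t}.\;}
\tag{I-CGM}\label{eq:icgm}
\end{equation}
This is exactly the procedure $\operatorname{CGM}_{\rm rand}$ of~\cite{jrs}. Indeed, expanding $\nabla F_t$ gives the composite step used there,
\[
y_{k+1}=\frac{L_1y_k+\lambda x^t+\nabla f_1(x^t)-g^t-\nabla f_1(y_k)}{L_1+\lambda}.
\]

Our first lemma bounds the step length and the new gradient by the same quantity. It is proved in Appendix~\ref{app:step}.

\begin{lemma}\label{lem:step}
Let $\lambda\ge3\Delta_1$, $\mu:=\lambda-\Delta_1$ and $0<p\le\frac{\mu}{3(L_1+\lambda)}$. Fix any $x^t,g^t\in\R^d$, let $x^{t+1}$ be given by~\eqref{eq:icgm}, and put
\[
D_t:=f(x^t)-f(x^{t+1})+\frac{\|e^t\|^2}{\mu}.
\]
Then
\[
\mu\|x^{t+1}-x^t\|^2\le4D_t\quad\text{for every value of }K_t,
\qquad
\E_{K_t}\|\nabla f(x^{t+1})\|^2\le5\mu\,\E_{K_t}[D_t].
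\]
\end{lemma}

The idea is that $F_t+\|e^t\|^2/\mu$ lies above $f$. If $\psi\ge0$ is the gap between them, then
\[
D_t=\bigl[F_t(x^t)-F_t(x^{t+1})\bigr]+\psi(x^{t+1})
\qquad\text{and}\qquad
\nabla f=\nabla F_t-\nabla\psi .
\]
The bracket controls $\nabla F_t$, and $\psi$ controls $\nabla\psi$. Both facts follow from the decrease guaranteed by a gradient step.

\section{Recursive Gradient Estimator with SAGA}
\label{sec:rg}

Let $S_0,S_1,\dots$ be uniformly random $m$-element subsets of $[n]$. For $t\in\{0,1\}$, put $G^t=\nabla f(x^t)$ and $b_i^t=\nabla f_i(x^t)$ for all $i$. For $t\ge2$, put
\begin{equation}
\boxed{\;G^t=\nabla f_{S_t}(x^t)-b^{t-1}_{S_t}+\bar b^{t-1},\qquad
b_i^t=\begin{cases}\nabla f_i(x^t),&i\in S_t,\\ b_i^{t-1},&i\notin S_t.\end{cases}\;}
\tag{SAGA}\label{eq:saga}
\end{equation}
For $\beta\in(0,1]$, the RG-SAGA estimator of~\cite{jrs} is
\begin{equation}
\boxed{\;g^0=\nabla f(x^0),\qquad
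g^{t+1}=(1-\beta)g^t+\beta G^t+\nabla f_{S_t}(x^{t+1})-\nabla f_{S_t}(x^t).\;}
\tag{RG}\label{eq:rg}
\end{equation}
The three boxes define I-CGM-RG-SAGA. The variables $K_0,S_0,K_1,S_1,\dots$ are drawn independently, in this order. In particular, $x^t$, $x^{t+1}$, $g^t$ and $b^{t-1}$ are determined before $S_t$ is drawn.

\textbf{Implementation.}
Each of the full gradients at $x^0$ and $x^1$ takes $\lceil n_m\rceil$ rounds of cost $C_A$, with one query per client. Computing $x^{t+1}$ takes one delegate round with $K_t$ queries, at $y_0,\dots,y_{K_t-1}$. Computing $g^{t+1}$ takes one round of cost $C_R$ with two queries per client, at $x^t$ and $x^{t+1}$. Client $i$ stores $b_i^t$ and reports its changes, from which the server updates $\bar b^t$.

\textbf{Properties.}
For a horizon $T\ge1$, define $\cG,\cX,\cE\ge0$ by
\[
\cG^2:=\sum_{t=1}^{T}\E\|\nabla f(x^t)\|^2,\qquad
\cX^2:=\sum_{t=0}^{T-1}\E\|x^{t+1}-x^t\|^2,\qquad
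\cE^2:=\sum_{t=0}^{T-1}\E\|e^t\|^2 .
\]
Lemma~\ref{lem:step} bounds $\cG$ and $\cX$ in terms of $\cE$. The next lemma, proved in Appendix~\ref{app:error}, goes in the other direction.

\begin{lemma}\label{lem:error}
Run I-CGM-RG-SAGA with $\beta\in(0,1]$ and with $\lambda,p$ as in Lemma~\ref{lem:step}. Then each $x^t$ and $g^t$ is a bounded random vector, and for every $T\ge1$,
\[
\cE\le\sqrt{\beta n_m}\;\cG+\frac{1+2\beta n_m}{\sqrt\beta}\,\delta_m\cX .
\]
\end{lemma}

\section{Communication and Local Complexity of I-CGM-RG-SAGA}
\label{sec:complexity}

We can now state the main result. Its second part is Theorem~6.1 of~\cite{jrs}. The proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:Delta}--\ref{as:L}, run I-CGM-RG-SAGA with
\[
\lambda=3\Delta_1+113\sqrt{n_m}\delta_m,\qquad
\beta=\frac1{112\,n_m},\qquad
p=\frac{\lambda-\Delta_1}{8(L_1+\lambda)} .
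\]
Let $\bar x^T$ be drawn uniformly from $x^1,\dots,x^T$. Then, for every $T\ge1$,
\begin{equation}\label{eq:rate}
\E\|\nabla f(\bar x^T)\|^2\le\frac{19(\Delta_1+38\sqrt{n_m}\delta_m)F^0}{T}.
\end{equation}
In particular, $\E\|\nabla f(\bar x^T)\|^2\le\varepsilon^2$ for
$T=\bigl\lceil 256(\Delta_1+38\sqrt{n_m}\delta_m)F^0/\varepsilon^2\bigr\rceil$.
For this $T$, the communication complexity is at most $2C_A\lceil n_m\rceil+(C_R+1)T$, and the local complexity is at most
\[
14+2\lceil n_m\rceil+\frac{512(7\Delta_1+283\sqrt{n_m}\delta_m+2L_1)F^0}{\varepsilon^2}
+\frac{4L_1}{\Delta_1+28\sqrt{n_m}\delta_m}.
\]
\end{theorem}

\begin{remark}
The proof in the arXiv text of~\cite{jrs} writes $\beta=1/(cn_m)$ and, with its choice of $\lambda$, requires $56\cdot4/c\le1/2$. It restates this as $56\le c/2$ and takes $c=112$, for which the first inequality fails. The slip affects only numerical constants, and Theorem~\ref{thm:main} shows that the stated constants are valid.
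\end{remark}

\section{Conclusion}

The complexity bounds for I-CGM-RG-SAGA follow from two estimates: the estimator error controls the gradients and steps, and these control the error with a small coefficient. Viewing the subproblem as a majorant removes the need to specify how accurately it is solved.

\textbf{Limitations.}
Our bounds have the same order as those of~\cite{jrs}, and we also assume exact local gradients and a delegate client. We do not treat the secondary results of that paper on SVRG or on a fixed number of local steps.

\appendix
\numberwithin{equation}{section}

\section{Related Work}
\label{app:related}

\subsection{Origins of the Proof Techniques}

\textbf{Majorization.}
Mairal~\cite[proof of Proposition~2.1]{mairal} bounds the gradient of the gap between a majorant and the objective by the value of that gap. He treats exact first-order surrogates that are minimized exactly. Lemma~\ref{lem:step} adapts his argument: a constant shift absorbs the gradient error, and the decrease of the surrogate pays for inexact minimization. Geometric stopping appears in~\cite{scsg,katyushax}, and its use for this subproblem is due to~\cite{jrs}.

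\textbf{The estimator.}
The combination of SAGA~\cite{saga} with SARAH~\cite{sarah} goes back to ZeroSARAH~\cite{zerosarah}, which is analyzed under individual smoothness. The error recursion in Appendix~\ref{app:error} is the usual one for such estimators~\cite{zerosarah,jrs}. The insight that the SAGA variance is controlled by $\delta$ and past gradient norms belongs to~\cite[Lemma~4.1]{jrs}. Our quantity $\|v^t\|_n^2$ occurs in that proof, split into a variance and a squared mean. We keep it whole and sum over time before estimating the cross term, which replaces the tuned recurrence by one quadratic inequality.

\textbf{Small-gain arguments.}
Bounding norms of whole sequences in terms of each other is the small-gain method of control theory. See~\cite{diging,hulessard} for earlier uses in optimization.

\subsection{Other Methods under Similarity}

SLEDGE~\cite{sledge}, SPAM~\cite{spam} and SILAGE~\cite{silage} also exploit similarity in non-convex problems without periodic full gradients. Tovmasyan et al.~\cite{scaffoldsim} obtain sharp rates for SCAFFOLD under similarity. These works analyze algorithms other than the one in Theorem~\ref{thm:main}.

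\section{Technical Preliminaries}
\label{app:prelim}

We use two standard facts. First, an $L$-smooth function $\phi$ satisfies~\cite[Lemma~1.2.3]{nesterov}
\begin{equation}\label{eq:upper}
\phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+\frac L2\|y-x\|^2
\end{equation}
for all $x,y$. Taking $y=x-\nabla\phi(x)/L$ gives
\begin{equation}\label{eq:gd}
\|\nabla\phi(x)\|^2\le2L\bigl[\phi(x)-\phi\bigl(x-\nabla\phi(x)/L\bigr)\bigr].
\end{equation}

Second, for a fixed table $a$ and a uniformly random $m$-element set $S\subseteq[n]$,
\begin{equation}\label{eq:sample}
\E[a_S]=\bar a,\qquad
\E\|a_S-\bar a\|^2=\kappa\bigl(\|a\|_n^2-\|\bar a\|^2\bigr)\le\kappa\|a\|_n^2 .
\end{equation}
To check the variance, shift the table so that $\bar a=0$ and expand $\|a_S\|^2$. An index lies in $S$ with probability $\frac mn$, two distinct indices do so with probability $\frac{m(m-1)}{n(n-1)}$, and $\sum_{i\ne j}\langle a_i,a_j\rangle=-\sum_i\|a_i\|^2$.

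\section{Proofs for I-CGM-RG-SAGA}

\subsection{Proof of Lemma~\ref{lem:step}}
\label{app:step}

\begin{proof}
Let $\psi:=F_t-f+\|e^t\|^2/\mu$ and $A:=F_t(x^t)-F_t(x^{t+1})$. Since $F_t(x^t)=f(x^t)$, we have
\[
D_t=A+\psi(x^{t+1}).
\]

\emph{The gap.} Write $s=y-x^t$. By the definition of $F_t$ and by~\eqref{eq:upper} for $h_1$,
\begin{align*}
\psi(y)&=\frac\lambda2\|s\|^2-\bigl[h_1(y)-h_1(x^t)-\langle\nabla h_1(x^t),s\rangle\bigr]+\langle e^t,s\rangle+\frac{\|e^t\|^2}\mu\\
&\ge\frac\mu2\|s\|^2+\langle e^t,s\rangle+\frac{\|e^t\|^2}\mu
\;\ge\;\frac\mu4\|s\|^2 .
\end{align*}
The first line also shows that $\psi$ is smooth with constant $\lambda+\Delta_1\le2\mu$. Since $\psi\ge0$, inequality~\eqref{eq:gd} gives $\|\nabla\psi\|^2\le4\mu\psi$ everywhere.

\emph{The local steps.} The function $F_t$ is $M$-smooth with $M:=L_1+\lambda$, so~\eqref{eq:gd} gives
\[
A\ge\frac1{2M}\sum_{k=0}^{K_t-1}\|\nabla F_t(y_k)\|^2\ge0 .
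\]
Hence $D_t\ge\psi(x^{t+1})\ge\frac\mu4\|x^{t+1}-x^t\|^2$, which is the first claim.

The sequence $(y_k)_{k\ge0}$ does not depend on $K_t$, and $\mathbb P(K_t>k)=\frac{1-p}{p}\,\mathbb P(K_t=k)$ for $k\ge1$. Taking expectations and dropping the term $k=0$, we get
\[
\E_{K_t}[A]\ge\frac{1-p}{2Mp}\,\E_{K_t}\|\nabla F_t(x^{t+1})\|^2\ge\frac1\mu\,\E_{K_t}\|\nabla F_t(x^{t+1})\|^2,
\]
because $Mp\le\mu/3$ and $p\le1/3$. Finally, $\|\nabla f\|^2=\|\nabla F_t-\nabla\psi\|^2\le5\|\nabla F_t\|^2+\frac54\|\nabla\psi\|^2$, so
\[
\E_{K_t}\|\nabla f(x^{t+1})\|^2\le5\mu\,\E_{K_t}\bigl[A+\psi(x^{t+1})\bigr]=5\mu\,\E_{K_t}[D_t].\qedhere
\]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:error}}
\label{app:error}

\begin{proof}
Each $\nabla f_i=\nabla f_1+\nabla h_1-\nabla h_i$ is Lipschitz. So if $x^0,\dots,x^t$ are bounded, then $g^t$ and $e^t$ are bounded, and so is $x^{t+1}$ by the first claim of Lemma~\ref{lem:step} and $f\ge f^\star$. This proves boundedness by induction, and all expectations below are finite.

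Define tables $u^t$ and $v^t$ by
\[
u_i^t:=\nabla h_i(x^{t+1})-\nabla h_i(x^t),\qquad
v^0=v^1:=0,\qquad v_i^t:=b_i^{t-1}+\nabla h_i(x^t)\quad(t\ge2).
\]
Both are determined before $S_t$ is drawn. We have $\bar u^t=0$, and Assumption~\ref{as:delta} gives $\sum_{t=0}^{T-1}\E\|u^t\|_n^2\le\delta^2\cX^2$. Put $\cV:=\bigl(\sum_{t=2}^{T}\E\|v^t\|_n^2\bigr)^{1/2}$.

\emph{The error.} The definition of $G^t$ gives $G^t-\nabla f(x^t)=\bar v^t-v^t_{S_t}$ for all $t\ge0$. With $z^t:=\beta v^t+u^t$, the update~\eqref{eq:rg} therefore reads
\[
e^{t+1}=(1-\beta)e^t-\bigl(z^t_{S_t}-\bar z^t\bigr).
\]
Applying~\eqref{eq:sample} conditionally on the draws before $S_t$, and using $(1-\beta)^2\le1-\beta$, we get
\[
\E\|e^{t+1}\|^2\le(1-\beta)\,\E\|e^t\|^2+\kappa\,\E\|z^t\|_n^2 .
\]
Sum over $t=0,\dots,T-1$. Since $e^0=0$, the triangle inequality for the norm $(\sum_t\E\|\cdot\|_n^2)^{1/2}$ yields
\begin{equation}\label{eq:E}
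\sqrt\beta\,\cE\le\sqrt\kappa\,(\beta\cV+\delta\cX).
\end{equation}

\emph{The stored gradients.} For $t\ge1$,
\[
v_i^{t+1}-u_i^t=b_i^t+\nabla h_i(x^t)=
\begin{cases}\nabla f(x^t)&\text{if }t=1\text{ or }i\in S_t,\\ v_i^t&\text{otherwise.}\end{cases}
\]
Since $S_t$ is independent of $v^t$ and $\mathbb P(i\notin S_t)=1-1/n_m$, it follows that
\[
\E\|v^{t+1}-u^t\|_n^2\le\E\|\nabla f(x^t)\|^2+\Bigl(1-\frac1{n_m}\Bigr)\E\|v^t\|_n^2 .
\]
Sum over $t=1,\dots,T-1$, expand the square on the left, and apply Cauchy--Schwarz to the cross term:
\[
\cV^2-2\delta\cX\cV\le\cG^2+\Bigl(1-\frac1{n_m}\Bigr)\cV^2 .
\]
Thus $\cV^2\le n_m\cG^2+2n_m\delta\cX\cV$, which implies $\cV\le\sqrt{n_m}\,\cG+2n_m\delta\cX$. Substituting this into~\eqref{eq:E}, with $\kappa\le1$ and $\sqrt\kappa\,\delta=\delta_m$, proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\begin{proof}
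Write $\rho:=\sqrt{n_m}\delta_m$, so that $\mu=2\Delta_1+113\rho$. The parameters satisfy the hypotheses of both lemmas. Let $Z:=\max\{\cG,\mu\cX\}$, which is finite.

\emph{Accuracy.} Lemma~\ref{lem:error} with $\beta n_m=1/112$ gives
\[
\cE\le\frac{\cG+114\rho\cX}{\sqrt{112}}\le\frac{\cG}{10}+11\rho\cX\le\frac Z5 .
\]
The function values in $D_t$ telescope, so $\sum_{t=0}^{T-1}\E[D_t]\le F^0+\cE^2/\mu$. Summing the bounds of Lemma~\ref{lem:step} then gives
\[
Z^2\le5\mu F^0+5\cE^2\le5\mu F^0+\frac{Z^2}5 .
\]
Hence $T\,\E\|\nabla f(\bar x^T)\|^2=\cG^2\le\frac{25}4\mu F^0$. Since $\mu\le3(\Delta_1+38\rho)$, this proves~\eqref{eq:rate}.

\emph{Complexities.} By the implementation in Section~\ref{sec:rg}, computing $x^1,\dots,x^T$ takes at most $2\lceil n_m\rceil$ rounds of cost $C_A$, at most $T$ rounds of cost $C_R$, and $T$ delegate rounds. This gives the communication bound.

These rounds use $1$, $2$ and, in expectation, $1/p$ queries per client, respectively. So the local complexity is at most $2\lceil n_m\rceil+(2+1/p)T$. For the stated $T$,
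\[
T\le\frac{128\mu F^0}{\varepsilon^2}+1
\qquad\text{and}\qquad
2+\frac1p=\frac{28\Delta_1+1130\rho+8L_1}{\mu}\le14+\frac{4L_1}{\Delta_1+28\rho}.
\]
Therefore
\[
\Bigl(2+\frac1p\Bigr)T\le\frac{512(7\Delta_1+283\rho+2L_1)F^0}{\varepsilon^2}+14+\frac{4L_1}{\Delta_1+28\rho}.\qedhere
\]
\end{proof}

\end{document}
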